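# MIR Closures with Bounded Precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study mixed-integer rounding (MIR) cuts whose right-hand side has a fractional part with only $k$ binary digits. A feasible point of the continuous relaxation satisfies all such cuts exactly when the approximate separation model of Dash, Günlük and Lodi fails to separate it. We show that missing precision can be replaced by additional rounds. An MIR cut with fractional part $f\le 2^{-k}$ can be derived in $\lceil \log_2(1/f)/k\rceil$ rounds, and this is best possible. For polytopes, we relate repeated rounds to integrality tolerances. After $\log_2(1/\epsilon)/k$ rounds and a polynomial overhead, the bound is as strong as that of the mixed-integer program with integrality tolerance $\epsilon$, up to a prescribed fraction of the gap. The overhead depends only on this fraction and on the number and range of the integer variables. A converse holds, with $k+O(\log n)$ in place of $k$ for $n$ integer variables, if the feasible points do not lie on two adjacent lattice hyperplanes. For pure integer polytopes with this property, the rank is governed by the distance to the nearest infeasible integer point.

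## 1 Introduction

Consider a mixed-integer set $\{(v,x)\in P : x\in\mathbb Z^n\}$, where $P\subseteq\mathbb R^l\times\mathbb R^n$ is a polyhedron. Its mixed-integer rounding (MIR) inequalities can be written as
$$s+\theta y\ \ge\ \theta. \tag{1}$$
Here $y$ is an affine function of $x$ with integer coefficients, $0<\theta<1$, and $s$ is an affine function such that $s\ge0$ and $s+y\ge\theta$ on $P$. The number $\theta$ is the fractional part of the right-hand side of the base inequality.

The separation problem for (1) is non-linear only because $\theta$ multiplies $y$. Dash, Günlük and Lodi [11] obtain a linear model by rounding $\theta$ to $k$ binary digits, and they compute with $k=5$. Balas and Saxena [2] also restrict $\theta$ to a few values, and Gomory cut generators commonly reject rows in which $\theta$ is close to 0 or 1, see [9]. It is shown in [11] that rounding changes the largest violation by less than $2^{-k}$. Example 16 of the same paper shows, however, that a slightly violated cut can be very strong. We therefore ask what is lost by bounding the precision of $\theta$, and how many additional rounds of cuts make up for the loss.

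For a single cut the answer is exact. A cut with $\theta=f\le2^{-k}$ can be replaced by $\lceil\log(1/f)/k\rceil$ rounds of $k$-bit cuts, and in general not by fewer. (Throughout, $\log$ has base 2.)

Applying this cut by cut is wasteful, as the loss is then incurred in every round, with fractional parts that are hard to control. Our main result, Theorem 9, shows that for polytopes the loss is incurred only once, apart from a polynomial overhead. Let $0\le x\le U$ on $P$, and suppose we accept as integral every value within $\epsilon$ of an integer. The resulting bound is attained, up to a fraction $\eta$ of the gap, after
$$\frac{\log(1/\epsilon)}{k}+\mathrm{poly}\big(n,\log U,\log(1/\eta)\big)$$
rounds. The second term depends neither on the constraint data nor on the number of continuous variables. We also prove a corresponding lower bound, with $k+O(\log n)$ in the denominator. It holds for every polytope whose mixed-integer points do not lie on two adjacent lattice hyperplanes.

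Nemhauser and Wolsey [15] proved that MIR cuts are equivalent to the split cuts of Cook, Kannan and Schrijver [8]. The case $\theta=1/2$ corresponds to the balanced split cuts of Caprara and Letchford [6], who showed that these are NP-hard to separate. For pure integer sets, two results on Chvátal–Gomory cuts are close to our question. Buss and Clote [5] simulate an arbitrary division by repeated divisions by two, and Gentile, Ventura and Weismantel [13] show that mod-2 cuts yield the integer hull of a bounded set. Theorem 5 is a mixed-integer counterpart of the first result. We know of no earlier result that relates the precision of the cuts to an integrality tolerance.

The proof of our upper bound builds on two earlier ideas. One is the decomposition of Frank and Tardos [12], which Dadush and Tiwari [10] used to reduce coefficients in branching proofs. The other is due to Bhardwaj and Narayanan [4]. They obtain a polynomial bound on split rank by repeatedly halving the largest violation, using logarithms of shifted slacks and splits whose boundaries stay away from the current point. Section 4.2 follows this scheme, and shows that it can be carried out with $\theta=1/2$.

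Section 2 defines the $k$-bit closure and compares a single round with the MIR closure. Section 3 deals with the derivation of one given cut. The main theorem and its consequence for pure integer sets are proved in Section 4.

## 2 MIR inequalities with bounded precision

We first define the closures. We then identify them with the separation model of [11], and show that bounding the precision costs no more than slightly relaxing the right-hand side.

### 2.1 Definitions and basic properties

An *integral function* is a function $y=wx+w_0$ with $w\in\mathbb Z^n$ and $w_0\in\mathbb Z$. Let $Q\subseteq\mathbb R^l\times\mathbb R^n$ be closed and convex, and let $0\le\theta\le1$. We call (1) a *$\theta$-cut* for $Q$ if $y$ is integral, $s$ is affine, and
$$s\ge0,\qquad s+y\ge\theta\qquad\text{on }Q. \tag{2}$$
For $\theta\in\{0,1\}$ the cut is valid for $Q$ itself. Replacing $(s,y,\theta)$ by $(s+y-\theta,\,1-y,\,1-\theta)$ exchanges the two inequalities in (2) and leaves (1) unchanged. We call this *reflecting* the cut.

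For $0<\theta<1$, write (1) as $\ell\ge0$, where $\ell=(s+\theta y-\theta)/(\theta(1-\theta))$. Then (2) is equivalent to
$$\ell\ \ge\ \psi_\theta(y):=\max\Big\{\frac{y-1}{1-\theta},\ \frac{-y}{\theta}\Big\}\qquad\text{on }Q. \tag{3}$$
For an integer $j$ we have $\psi_\theta(j)\ge\operatorname{dist}(j,[0,1])\ge0$. Thus the cut holds at every point of $Q$ at which $y$ is an integer. For $\theta=1/2$, condition (3) gives the following rule:
$$\text{if }\sigma\text{ is affine and }\sigma\ge|y-\tfrac12|\text{ on }Q,\text{ then }\sigma\ge\tfrac12\text{ is a }\tfrac12\text{-cut.} \tag{4}$$

**Definition 1** *For an integer $k\ge1$, let $G_k$ be the set of multiples of $2^{-k}$ in $(0,1)$. The $k$-bit closure $M_k(Q)$ consists of the points of $Q$ that satisfy all $\theta$-cuts with $\theta\in G_k$. The sets $\bar M_k(Q)$ and $S(Q)$ are defined in the same way, with $\theta\in[2^{-k},1-2^{-k}]$ and $\theta\in(0,1)$ respectively.*

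A *round* is one application of an operator, and superscripts denote repeated rounds. All three operators are monotone, so
$$S^t(Q)\subseteq\bar M_k^t(Q)\subseteq M_k^t(Q)\subseteq M_1^t(Q).$$
We prove upper bounds on the number of rounds for $M_k$ and lower bounds for $\bar M_k$. Each bound therefore holds for both.

### 2.2 The approximate separation model

Let $P=\{(v,x)\ge0: Cv+Ax=b\}$. As in [11], let $\Pi$ be the set of tuples $(\lambda,c^+,\hat\alpha,\bar\alpha,\hat\beta,\bar\beta)$ with $\bar\alpha,\bar\beta$ integral and
$$c^+\ge\lambda C,\quad \hat\alpha+\bar\alpha\ge\lambda A,\quad \hat\beta+\bar\beta\le\lambda b,\quad c^+\ge0,\quad 0\le\hat\alpha\le1,\quad 0\le\hat\beta\le1 .$$
The model Appx-MIR-Sep of [11], with $k$ binary digits, has a positive optimal value at $(v^*,x^*)\in P$ exactly when some tuple in $\Pi$ and some $\theta\in G_k$ satisfy
$$\theta\le\hat\beta,\qquad \theta(\bar\beta+1-\bar\alpha x^*)>c^+v^*+\hat\alpha x^*. \tag{5}$$

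**Lemma 2** *Appx-MIR-Sep has a positive optimal value at $(v^*,x^*)\in P$ if and only if $(v^*,x^*)\notin M_k(P)$.*

**Proof** If (5) holds, then $s=c^+v+\hat\alpha x$ and $y=\bar\alpha x-\bar\beta$ define a violated $\theta$-cut.

Conversely, take a violated $\theta$-cut with $\theta\in G_k$. Subtract a non-negative constant from $s$ so that one of the inequalities (2) is tight somewhere on $P$. After reflecting if necessary, we have $\min_Ps=0$. By LP duality, $s$ agrees on $P$ with $c^+v+\hat\alpha x$ for some $c^+,\hat\alpha\ge0$.

Write $y=\bar\alpha x-\bar\beta$ and put $\hat\beta=\theta$. Farkas' lemma, applied to $s+y\ge\theta$, gives a $\lambda$ that satisfies the first three constraints of $\Pi$. Finally, move $\lfloor\hat\alpha\rfloor$ from $\hat\alpha$ to $\bar\alpha$. As $x^*\ge0$, this does not decrease the violation, and (5) holds. ∎

The same argument with unrestricted $\theta$, together with [11, Corollary 7], shows that $S(P)$ is the MIR closure, or split closure, of $P$.

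By [11, Lemma 4], the violation of a cut is at most $\hat\beta(1-\hat\beta)$. Lower bounds for $\bar M_k$ thus also apply to procedures that accept only cuts violated by at least $2^{-k}$. They do not apply if a cut is afterwards recomputed from $\lambda$ with an unrestricted fractional part.

**Lemma 3** *If $P$ is a rational polyhedron, then so is $M_k(P)$.*

**Proof** Fix $\theta\in G_k$. The coefficient vectors of the pairs $(s,y)$ that satisfy (2) form a rational mixed-integer set. By Meyer's theorem [14], its convex hull is a rational polyhedron. The coefficients of (1) depend affinely on $(s,y)$, so finitely many rational points and rays generate all $\theta$-cuts. As $G_k$ is finite, the claim follows. ∎

### 2.3 A single round

**Theorem 4** *Let $P^+=P+\{(0,d):\|d\|_1\le2^{-k}\}$. Then $S(P)\subseteq M_k(P)\subseteq S(P^+)$.*

**Proof** Only the second inclusion needs a proof. Put $q=2^{-k}$, and let $s+fy\ge f$ be an $f$-cut for $P^+$ with $y=wx+w_0$. If $w=0$, the cut is valid for $P^+$, so let $w\ne0$. Let $a$ be the vector of $x$-coefficients of $s$. On $P$ we have
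$$s\ge q\|a\|_\infty,\qquad s+y-f\ge q\|a+w\|_\infty .$$
The two right-hand sides add up to at least $q$. Let $\theta^-\le f\le\theta^+$ be consecutive multiples of $q$. Then one of the inequalities $s\ge f-\theta^-$ and $s+y\ge\theta^+$ holds throughout $P$.

In the first case, the function $s-f+\theta^-$ gives the $\theta^-$-cut $s+\theta^-y\ge f$. The given cut is a convex combination of this cut and $s+y\ge f$. In the second case, the given cut is a convex combination of the $\theta^+$-cut $s+\theta^+y\ge\theta^+$ and $s\ge0$. ∎

For a system of inequalities, bounds included, this has a simple reading. Relax each right-hand side by $2^{-k}$ times the largest absolute coefficient of an integer variable in its row. The exact MIR closure of the relaxed system then contains the $k$-bit closure of the original one.

## 3 Deriving a given MIR inequality

### 3.1 Trading precision for rounds

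By reflection, it is enough to consider fractional parts $f\le1/2$.

**Theorem 5** *Let $0<f\le1/2$. Put $T=\lceil\log(1/f)/k\rceil$ if $f\le2^{-k}$, and $T=2$ otherwise.*

*(i) Every $f$-cut for a closed convex set $Q$ follows from a sequence of $T$ cuts with fractional parts in $G_k$. In particular, it is valid for $M_k^T(Q)$.*

*(ii) Let $f\le2^{-k}$ and $P=\{(v,x)\in\mathbb R^2_+: v+x\ge f\}$. The $f$-cut $v+fx\ge f$ is not valid for $\bar M_k^{T-1}(P)$.*

**Proof** Put $q=2^{-k}$.

(i) Let $I(a)$ denote the inequality $s+ay\ge f$. We are given $s\ge0$ and $I(1)$, and we want $I(f)$. Once $I(a)$ is known, $I(a')$ follows for $a\le a'\le1$ as a convex combination of $I(a)$ and $I(1)$.

Suppose that $I(a)$ is known and $a\theta\ge f$. The function $s'=(s-f)/a+\theta$ then satisfies $s'\ge0$ and $s'+y\ge\theta$. The resulting $\theta$-cut is $I(a\theta)$.

If $f\le q$, then $q^T\le f<q^{T-1}$. Using $\theta=q$, we reach $I(q^{T-1})$ with $T-1$ cuts. This implies $I(f/q)$, and one more cut gives $I(f)$.

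If $f>q$, let $\theta$ be the least multiple of $q$ with $\theta\ge f$. Then $\theta\in G_k$ and $\theta\le2f\le1$. One cut gives $I(\theta)$, which implies $I(2f)$. A $\frac12$-cut then gives $I(f)$.

(ii) We claim that if $Q$ contains the ray $\{(0,x):x\ge p\}$, where $p>0$, then $\bar M_k(Q)$ contains the ray $\{(0,x):x\ge p/q\}$.

Let $\ell$ satisfy (3), with $y=wx+w_0$ and $q\le\theta\le1-q$. By reflection we may assume that $w\ge0$. If $w_0\ge1$, then $y\ge1$ on the ray, and hence $\ell\ge0$ there. Otherwise $\ell(0,p)\ge-wp/\theta$. By (3), the slope of $\ell$ along the ray is at least $w/(1-\theta)$. For $x\ge p/q$ we obtain
$$\ell(0,x)\ \ge\ -\frac{wp}{\theta}+\frac{w(x-p)}{1-\theta}=\frac{w(\theta x-p)}{\theta(1-\theta)}\ \ge\ 0 .$$
This proves the claim. Consequently $(0,f/q^{T-1})\in\bar M_k^{T-1}(P)$. This point violates the cut, as $f<q^{T-1}$. ∎

**Example 6** *The set defined by $v\ge0$ and $v+x\ge0.31$ is used in [11] to discuss fractional parts that miss the grid. A first $\frac12$-cut gives $v+0.5x\ge0.31$, and therefore $v+0.62x\ge0.31$. A second one gives the exact MIR inequality $v+0.31x\ge0.31$.*

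**Corollary 7** *Let $P=\{(v,x)\ge0:Cv+Ax=b\}$ have integer data, and let $\Delta\ge1$ bound the absolute values of the subdeterminants of $[A|C|b]$. Then $M_k^T(P)\subseteq S(P)$ for $T=\max\{2,\lceil(\log\Delta)/k\rceil\}$. Moreover, an inequality has finite split rank if and only if it is valid for $M_1^t(P)$ for some $t$.*

**Proof** By [11, Theorem 13], each point of $P\setminus S(P)$ violates a cut whose fractional part has denominator at most $\Delta$. Theorem 5(i) gives the first claim. Every $S^r(P)$ is a rational polyhedron [8], and can be put in the same form by adding slack variables. By induction, for each $r$ there is a $t$ with $M_1^t(P)\subseteq S^r(P)\subseteq M_1^r(P)$. ∎

### 3.2 Binary variables

Let $P\subseteq\mathbb R^l\times[0,1]^n$ be a polytope, and let $\ell\ge0$ hold on its faces $x_j=0$ and $x_j=1$. For large $\mu$ we have $\ell/\mu+\frac12\ge|x_j-\frac12|$ at all vertices of $P$. Hence $\ell\ge0$ is a $\frac12$-cut by (4). Sequential convexification [1] now shows that $M_1^n(P)$ is the mixed-integer hull.

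We next show that, for every $k$, all $n$ rounds can be needed to obtain a single MIR cut. Cook and Dash [7] used the same set, with $f=1/2$, for matrix cuts.

**Proposition 8** *Let $0<f<1$ and $P=\{x\in[0,1]^n:\sum_ix_i\ge f\}$. If the $f$-cut $\sum_ix_i\ge1$ is valid for $\bar M_k^t(P)$, then $t\ge\min\{n,\ \log(1/f)/(k+2)\}$.*

**Proof** For a non-empty index set $J$ with incidence vector $\mathbf 1_J$, let $p_J(\delta)=(\delta/|J|)\mathbf 1_J$. Put $\delta_t=2^{(k+2)t}f$. It suffices to prove that $p_J(\delta_t)\in\bar M_k^t(P)$ whenever $|J|\ge t+1$ and $\delta_t\le1$. This is clear for $t=0$.

For the induction step, let $Q=\bar M_k^t(P)$, $\delta=\delta_t$, $\delta'=\delta_{t+1}\le1$ and $m=|J|\ge t+2$. The set $Q$ contains all non-zero 0-1 points. By induction and convexity, it contains $p_J(a)$ and $p_{J\setminus j}(a)$ for $j\in J$ and $\delta\le a\le1$. Let $\ell$ satisfy (3) with $2^{-k}\le\theta\le1-2^{-k}$, and put $W=\sum_{i\in J}|w_i|$.

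If $W\le1$, choose $j\in J$ such that $w$ vanishes on $J\setminus j$. Let $a=\delta'(m-1)/(m-\delta')$, which lies in $[\delta,1]$. Then
$$p_J(\delta')=(\delta'/m)\,e_j+(1-\delta'/m)\,p_{J\setminus j}(a).$$
As $y$ is an integer at both points on the right, $\ell(p_J(\delta'))\ge0$.

If $W\ge2$, put $\kappa=2^k\delta W/m$. Since $\psi_\theta$ is $2^k$-Lipschitz,
$$\ell(p_J(\delta))\ge\psi_\theta(y(0))-\kappa\ge-\kappa .$$
Choose 0-1 points with $x^++x^-=\mathbf 1_J$ and $y(x^+)-y(x^-)=W$. Then $\psi_\theta(y(x^+))+\psi_\theta(y(x^-))\ge W-1\ge W/2$. If one of these points is the origin, replace it by $p_J(\delta)$. The midpoint of the two points is then $p_J(b)$, with $b=m/2$ or $b=(m+\delta)/2$, and $\ell(p_J(b))\ge W/4-\kappa$. We have $\delta<\delta'\le b$ and $b-\delta\le m/2$. Interpolating gives
$$\ell(p_J(\delta'))\ge-\kappa+\frac{(\delta'-\delta)W}{2m}\ge0 .\qquad ∎$$

## 4 Precision and integrality tolerance

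In this section $P\subseteq\mathbb R^l\times[0,U]^n$ is a non-empty polytope, and $n$ and $U$ are positive integers. Distances are measured in the maximum norm. The feasible set under the integrality tolerance $\epsilon$ is
$$P(\epsilon)=\{(v,x)\in P:\operatorname{dist}(x,\mathbb Z^n)\le\epsilon\}.$$
We call $P$ *wide* if no non-constant integral function takes only values in $\{0,1\}$ on $P(0)$. For an affine objective function $c$, let
$$z^{LP}=\max_Pc,\qquad z(\epsilon)=\max_{P(\epsilon)}c,\qquad z^{\min}=\min_{P(0)}c .$$

**Theorem 9** *There is an absolute constant $C_1$ such that the following hold for all $k\ge1$, $0<\epsilon\le1$, $0<\eta\le1/2$ and integers $t\ge0$.*

*(i) Suppose that*
$$t\ \ge\ \frac{\log(1/\epsilon)}{k}+C_1n^3\log(1/\eta)\,\big(\log(1/\eta)+n^2\log(2nU)\big).$$
*If $P(\epsilon)$ is empty, then so is $M_k^t(P)$. Otherwise $c\le(1-\eta)z(\epsilon)+\eta z^{LP}$ on $M_k^t(P)$.*

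*(ii) Suppose that $P$ is wide and*
$$t\ \le\ \frac{\log(1/\epsilon)-\log\big(3(nU)^n/\eta\big)}{k+1+2\log(n+2)} .$$
*Then $\bar M_k^t(P)$ contains a point with $c\ge(1-\eta)z(\epsilon)+\eta z^{\min}$.*

Wideness cannot be omitted in (ii), since $n$ rounds always suffice when the integer variables are binary. We prove (i) in Sections 4.1 and 4.2, and (ii) in Section 4.3.

### 4.1 Reducing coefficients

The first step removes the dependence on $\epsilon$. It applies Theorem 5 at most $n$ times in succession, in such a way that the numbers of rounds telescope.

**Lemma 10** *Let $g$ be affine, with $g\le1$ on $P$ and $g\le0$ on $P(\epsilon)$. Put $B=(4nU)^{(n+1)^2+1}$. For some $t\le2n+\log(1/\epsilon)/k$,*
$$g\le B\operatorname{dist}(x,\mathbb Z^n)\qquad\text{on }M_k^t(P).$$

**Proof** Fix an integer point $x^0\in[0,U]^n$ and write $u=x-x^0$. It suffices to derive $g\le B\|u\|_\infty$ within the stated number of rounds. By assumption,
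$$g\le\|u\|_\infty/\epsilon=\max\{au:\|a\|_1\le1/\epsilon\}\qquad\text{on }P.$$
By the minimax theorem, there is a single vector $r_0$ with $\|r_0\|_1\le1/\epsilon$ and $r_0u\ge g$ on $P$.

We decompose $r_0$ as in [12]. Put $V=4nU$ and $N=V^{n+1}$. As long as $\|r_{i-1}\|_\infty>4V^n$, use Dirichlet's theorem to choose an integer $1\le p\le V^n$ and a vector $w_i\in\mathbb Z^n$ with
$$\Big\|\,p\,\frac{r_{i-1}}{\|r_{i-1}\|_\infty}-w_i\Big\|_\infty\le\frac1V .$$
Then set $\mu_i=\|r_{i-1}\|_\infty/p$ and $r_i=r_{i-1}-\mu_iw_i$. Zero entries of $r_{i-1}$ remain zero, and an entry of largest absolute value becomes zero. The process therefore stops after $m\le n$ steps. If $m=0$, there is nothing to derive.

Otherwise put $\mu_{m+1}=4$, $w_{m+1}=0$ and $r_{m+1}=r_m$. We have $1/\epsilon\ge\mu_1\ge\dots\ge\mu_{m+1}$. For $1\le i\le m$ we also have
$$\|w_i\|_\infty\le V^n,\qquad \|r_i\|_\infty\le\min\{\mu_i/V,\ V^n\mu_{i+1}\}.$$
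It follows that, on $P$,
$$g-r_iu\ \le\ 1+nU\|r_i\|_\infty\ \le\ \gamma_i:=\min\{\mu_i/2,\ N\mu_{i+1}\}. \tag{6}$$

Let $N_i=\min\{N,\lfloor\mu_i/\mu_{i+1}\rfloor\}$. Define integral functions by $y_1=w_1u$ and $y_{i+1}=N_iy_i+w_{i+1}u$. For $i=1,\dots,m+1$ in turn, we derive
$$\mu_iy_i+r_iu\ \ge\ g. \tag{7}$$
For $i=1$ this is $r_0u\ge g$.

Suppose that (7) is known for some $i\le m$. Put $s=(r_iu-g+\gamma_i)/\mu_i$ and $f=\gamma_i/\mu_i\le1/2$. Then $s\ge0$ by (6), and $s+y_i\ge f$ by (7). The corresponding $f$-cut is
$$\gamma_iy_i+r_iu\ge g .$$
By Theorem 5(i), it is obtained in at most $2+\log(\mu_i/\mu_{i+1})/k$ rounds. Since $\gamma_i\le N_i\mu_{i+1}\le\mu_i$, a convex combination of this cut and (7) gives $N_i\mu_{i+1}y_i+r_iu\ge g$. This is (7) for $i+1$.

The total number of rounds is at most $2n+\log(1/\epsilon)/k$. By induction, the coefficients of $y_i$, as a linear function of $u$, have absolute value at most $N^i-1$. The coefficients of $u$ in the last inequality (7) are therefore bounded by $4N(N^m-1)+4V^n\le4N^{n+1}$. Hence $g\le4nN^{n+1}\|u\|_\infty\le B\|u\|_\infty$. ∎

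### 4.2 Halving the gap

We need two known tools. The first is a consequence of an estimate of Banaszczyk [3]. We include its derivation to fix the constants.

**Lemma 11** *Let $|\cdot|$ be a Euclidean norm on $\mathbb R^n$, and let $|x^*-x|\ge1$ for all $x\in\mathbb Z^n$. Then there is an integral function $y=wx+w_0$ with $\frac16\le y(x^*)\le\frac56$ and $|wd|\le5n|d|$ for all $d\in\mathbb R^n$.*

**Proof** Choose a linear map $L$ with $\|Ld\|_2=\frac52\sqrt n\,|d|$. Put $\Lambda=L\mathbb Z^n$, $a=Lx^*$ and $\rho(X)=\sum_{\xi\in X}e^{-\pi\|\xi\|_2^2}$. By [3, Lemma 1.5], for any lattice $\Lambda'$ in $\mathbb R^n$, the points of norm greater than $2\sqrt n$ in any translate of $\Lambda'$ have mass less than $0.01\,\rho(\Lambda')$. All points of $\Lambda-a$ have norm greater than $2\sqrt n$. Poisson summation thus gives
$$\frac1{\rho(\Lambda^*)}\sum_{\xi\in\Lambda^*}e^{-\pi\|\xi\|_2^2}\cos(2\pi\xi a)=\frac{\rho(\Lambda-a)}{\rho(\Lambda)}<0.01 .$$
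The vectors of norm at most $2\sqrt n$ carry more than 99% of the mass of the dual lattice $\Lambda^*$. One of them must therefore satisfy $\cos(2\pi\xi a)\le1/2$. Take $w=\xi L$ and $w_0=-\lfloor wx^*\rfloor$. ∎

The second tool is the universal self-concordant barrier; see [17, Theorem 2.5.1 and Proposition 2.3.2] and [16, Theorems 4.1.5 and 4.1.7]. Every convex body $K\subseteq\mathbb R^{n+1}$ has a smooth function $\Phi$ on its interior, with positive definite Hessian, that satisfies the following for all interior points $p,p'$:

(B1) $p+d\in K$ whenever $\|d\|_p<1$;

(B2) $\Phi(p')\ge\Phi(p)+\nabla\Phi(p)(p'-p)+\omega(\|p'-p\|_p)$;

(B3) $\Phi(p')\le\Phi(p)+\nu\ln(1+1/\alpha)$ whenever $\alpha>0$ and $p'+\alpha(p'-p)\in K$.

Here $\|d\|_p^2=d^T\nabla^2\Phi(p)d$ and $\omega(r)=r-\ln(1+r)$, and $\nu$ is at most an absolute constant times $n$.

**Lemma 12** *Let $Q\subseteq P$ be closed and convex, and let $0<H\le1\le B$. Suppose that an affine function $g$ satisfies $g\le H$ and $g\le B\operatorname{dist}(x,\mathbb Z^n)$ on $Q$. Then $g\le H/2$ on $M_1^T(Q)$ for some $T=O(n^3\log(2BU/H))$.*

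**Proof** Assume that $Q\neq\emptyset$. Put $h=g/H$, and let $E_j\subseteq\mathbb R^{n+1}$ be the image of $M_1^j(Q)$ under the affine map $(v,x)\mapsto(x,h)$. Let $\delta=H/(8B)$, and let $\Gamma$ be larger than the difference between any two values of $h$ on $Q$. Define
$$K=E_0+[-\delta,\delta]^n\times[-\Gamma,\tfrac18].$$
Every point of $K$ with integral $x$ has $h\le B\delta/H+\frac18=\frac14$.

Let $\Phi$ be the barrier of $K$, normalized so that $\max_{E_0}\Phi=0$. Put $\alpha=\delta/U\le\frac18$ and $D=1+\nu\ln(1+1/\alpha)$. If $p,p'\in E_0$ and $h(p)\ge0$, then $p'+\alpha(p'-p)\in K$. By (B3), $\Phi\ge-D$ at all points of $E_0$ with $h\ge0$. We use the potential function
$$F=\Phi+De^{8h},$$
which is at most $e^8D$ on $E_0$.

Put $\tau=1/(100n)$. We claim that if $E_{j+1}$ contains a point with $h>\frac12$, then
$$\max_{E_j}F\ >\ \max_{E_{j+1}}F+\tau^2 . \tag{8}$$
At such a point $F\ge(e^4-1)D>0$. Hence (8) proves the lemma, with $T=\lceil e^8D/\tau^2\rceil$.

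Let $p=(x^*,h^*)$ maximize $F$ over $E_{j+1}$. From $\Phi(p)\le0$ we get $e^{8h^*}\ge e^4-1>e^3$, so $h^*>\frac38$. For $d=(d_x,d_h)$, define
$$\|d\|=\big(\|d\|_p^2+64d_h^2\big)^{1/2}.$$
By (B1), the open unit ball of this norm around $p$ lies in $K\cap\{h>\frac14\}$. It therefore contains no point with integral $x$. Apply Lemma 11 to the Euclidean norm $|d_x|=\min_{d_h}\|d\|$. We obtain an integral function $y$ with
$$|y(p+d)-\tfrac12|\le\tfrac13+5n\|d\|\qquad\text{for all }d. \tag{9}$$

We have $e^r-1-r\ge\omega(|r|)$ for all real $r$. As $\tau\le\frac12$, we also have $\omega(r)\ge\tau r-\tau^2$ for $r\ge0$. Together with (B2) and $De^{8h^*}\ge1$, this gives, for $p+d\in E_j$,
$$F(p+d)-F(p)-\nabla F(p)d\ \ge\ \omega(\|d\|_p)+\omega(8|d_h|)\ \ge\ \tau\|d\|-2\tau^2 .$$
If (8) fails, then $\tau\|d\|\le3\tau^2-\nabla F(p)d$ whenever $p+d\in E_j$. By (9), the affine function
$$\sigma(p+d)=\frac13+\frac{5n}{\tau}\big(3\tau^2-\nabla F(p)d\big)$$
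is then at least $|y-\frac12|$ on $E_j$. By (4), the inequality $\sigma\ge\frac12$, written in the variables $(v,x)$, is a $\frac12$-cut for $M_1^j(Q)$. But $\sigma(p)=\frac13+0.15<\frac12$, which contradicts $p\in E_{j+1}$. ∎

**Proof of Theorem 9(i)** If $P(\epsilon)$ is empty, let $g\equiv1$. Otherwise we may assume that $z^{LP}>z(\epsilon)$, and we let $g=(c-z(\epsilon))/(z^{LP}-z(\epsilon))$. In both cases it suffices to derive $g\le\eta$.

Apply Lemma 10, and then apply Lemma 12 with $H=1,\frac12,\frac14,\dots$ as long as $H>\eta$. Lemma 12 is used $\lceil\log(1/\eta)\rceil$ times. Since $\log B=O(n^2\log(2nU))$, each use takes $O(n^3(\log(1/\eta)+n^2\log(2nU)))$ rounds. ∎

### 4.3 The lower bound

We now show that in a wide polytope, bounded precision limits how fast a nearly integral point can be cut away.

**Proof of Theorem 9(ii)** The polynomials in $x$ of degree at most two form a space of dimension $(n+1)(n+2)/2$. We can therefore choose $m\le(n+1)(n+2)/2$ points $p_1,\dots,p_m\in P(0)$ such that every polynomial in this space that vanishes at them vanishes on $P(0)$. Let $\bar p$ be their average. The points $p_i$ and $\bar p$ are never cut off.

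For a non-constant integral function $y=wx+w_0$, put
$$W=\max_i\operatorname{dist}(y(p_i),[0,1]).$$
As $P$ is wide, $y(y-1)$ does not vanish at all the $p_i$. Hence $W\ge1$. In particular, the $x$-parts of the $p_i$ affinely span $\mathbb R^n$. Cramer's rule, applied to $n$ independent differences of these vectors, gives
$$\|w\|_1\le n\cdot n!\,U^{n-1}(2W+1)\le3(nU)^nW. \tag{10}$$

Let $p\in P(\epsilon)$ attain $z(\epsilon)$, and let $x^0$ be an integer point within distance $\epsilon$ of its $x$-part. Put
$$p(\delta)=(1-\delta)p+\delta\bar p,\qquad\delta_0=3(nU)^n\epsilon,\qquad\varrho=2^{k+1}(n+2)^2 .$$
We claim the following: if $Q$ contains $P(0)$ and $p(\delta)$, where $\delta_0\le\delta\le1/\varrho$, then $\bar M_k(Q)$ contains $p(\varrho\delta)$.

Let $\ell$ satisfy (3) with $2^{-k}\le\theta\le1-2^{-k}$. We may assume that $y$ is not constant. From $\ell(p_i)\ge\operatorname{dist}(y(p_i),[0,1])$ we get $\ell(\bar p)\ge W/m$. By (10), $|y(p)-y(x^0)|\le\delta W$. Moreover $-W\le y(\bar p)\le W+1$. It follows that
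$$y(p(\delta))\le3\delta W\ \text{ if }y(x^0)\le0,\qquad y(p(\delta))\ge1-3\delta W\ \text{ if }y(x^0)\ge1 .$$
In both cases (3) gives $\ell(p(\delta))\ge-3\cdot2^k\delta W$.

Let $\mu=3m2^k\delta$, and note that $\delta+\mu\le\varrho\delta\le1$. The point $(1-\mu)p(\delta)+\mu\bar p$ satisfies $\ell\ge0$. As this point does not depend on the cut, it lies in $\bar M_k(Q)$. The segment joining it to $\bar p$ contains $p(\varrho\delta)$, which proves the claim.

The hypothesis on $t$ says that $\varrho^t\delta_0\le\eta$. Starting from $p(\delta_0)\in P$, we conclude that $\bar M_k^t(P)$ contains $p(\varrho^t\delta_0)$, and hence $p(\eta)$. Finally, $c(p(\eta))\ge(1-\eta)z(\epsilon)+\eta z^{\min}$. ∎

### 4.4 Pure integer sets

When there are no continuous variables, the error $\eta$ can be removed by one last cut. Let $\epsilon^*$ be the distance from $P$ to the nearest integer point outside $P$, so that $0<\epsilon^*\le1$. Let $\operatorname{rank}_k(P)$ be the least $t$ with $M_k^t(P)=\operatorname{conv}(P\cap\mathbb Z^n)$.

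**Corollary 13** *Every non-empty polytope $P\subseteq[0,U]^n$ satisfies*
$$\operatorname{rank}_k(P)\ \le\ \frac{\log(1/\epsilon^*)}{k}+O\big(n^6\log^2(2nU)\big).$$
*If $P$ is wide, then also*
$$\operatorname{rank}_k(P)\ \ge\ \frac{\log(1/\epsilon^*)-\log\big(12(nU)^{2n+1}\big)}{k+1+2\log(n+2)} .$$
*The same bounds hold for the rank with respect to $\bar M_k$.*

**Proof** Put $H=(nU)^{n+1}$ and $\eta=1/(4H)$. If $P$ contains an integer point, its integer hull is defined by inequalities $g\le0$, where each $g$ is an integral function that vanishes at some integer point of $P$. By Cramer's rule, we may assume that the coefficients of $x$ in $g$ have absolute value at most $(nU)^n$. Then $g$ is $H$-Lipschitz, and $|g|\le H$ on $[0,U]^n$.

For the upper bound, apply Theorem 9(i) with $\epsilon=\eta\epsilon^*$. Every point of $P(\epsilon)$ is within $\epsilon$ of an integer point of $P$. If there is no such integer point, $M_k^t(P)$ is empty. Otherwise, for each objective $c=g$ we have $z(\epsilon)\le\frac14$, and so $g\le\frac12$ on $M_k^t(P)$. The $\frac12$-cut with $s=0$ and $y=1-g$ is $g\le0$. As $\log(1/\eta)=O(n\log(2nU))$, the number of rounds is as stated.

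For the lower bound, we may assume that its numerator is non-negative, so that $\epsilon^*\le\eta$. Choose $g$ with $g\ge1$ at an integer point at distance $\epsilon^*$ from $P$. For $c=g$ we have $z(\epsilon^*)\ge\frac34$ and $z^{\min}\ge-H$. Apply Theorem 9(ii) with $\epsilon=\epsilon^*$. For every $t$ up to the stated bound, $\bar M_k^t(P)$ contains a point with $g\ge\frac9{16}-\frac14>0$. This point is not in the integer hull. ∎
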